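# Convergence Times of Continuous-Time Hopfield Nets and Tarski's Exponential Function Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time symmetric Hopfield nets with rational weights and the saturated-linear activation function. Šíma and Orponen proved that such nets can have exponential transients and left the problem of an upper bound open. We show that the worst-case convergence time over a rational box of initial states, whenever it is finite, has a computable bound in terms of the description length if and only if the theory of the real exponential field is decidable. Such a bound therefore follows from Schanuel's conjecture, and an unconditional proof of one, however large, would solve Tarski's exponential function problem. A computable bound for the zero initial state alone would still decide the equality of real constants built with arithmetic, exp and ln. For a uniformly random initial state, we prove unconditionally that a computable bound holds with any prescribed probability less than one.

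## 1 Introduction

A dynamical system that computes by relaxing to an equilibrium is useful only if one knows how long to wait. A Liapunov function ensures that the system comes to rest, but it need not tell us when. For binary symmetric networks the distinction is minor, since the weights determine a least possible drop in energy. In continuous time a trajectory can remain almost motionless for a long period and then move again.

The standard model in which to study this question is the continuous-time Hopfield net [5,8], proposed as an associative memory and as an analog optimizer [9]. Šíma and Orponen [18] constructed saturated-linear nets of this kind with exponential transients, and used them to simulate space-bounded Turing machines [19]. They asked for a matching upper bound on the convergence time. The survey [2] records that upper bounds for this dynamics are not known.

We shall determine what is needed to prove any upper bound at all. Take a saturated-linear net with rational weights and a rational box of initial states, and suppose that the worst-case convergence time over the box is finite. We prove that *this time is bounded by a computable function of the description length if and only if the first-order theory of $(\mathbb R,+,\cdot,<,\exp)$ is decidable*. The latter question is Tarski's exponential function problem. Macintyre and Wilkie [15] answered it affirmatively under Schanuel's conjecture, so we obtain a computable bound under the same conjecture. Conversely, any computable bound would solve Tarski's problem. This holds even for the following basic instance of associative recall: all states within distance $1/2$ of a stored pattern converge to it, and one asks how long they need to come within distance $1/4$.

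The nets in [18] start from the zero state. For this setting we prove two implications, though not an equivalence. A positive solution of Tarski's problem gives a computable bound. A computable bound in turn decides whether a real constant built with arithmetic, exp and ln is zero, a problem whose known solution also depends on Schanuel's conjecture [16]. The reason is that symmetric nets can evaluate all such constants exactly, without a clock. Finally, for a uniformly random initial state we obtain an unconditional computable bound, valid with any prescribed probability less than one. None of our bounds comes with an explicit growth rate.

The real exponential field has been used before to analyze hybrid systems [12], linear flows [4] and sigmoidal networks [14]. The closest equivalence that we know of is due to Isac et al. [10] and concerns the verification of feedforward networks whose activations already contain exp. Our vector fields are piecewise linear over the rationals, so the exponential has to be produced by the passage of time, through couplings that always act in both directions. For binary Hopfield nets the attraction radius is computable, though NP-hard [6]. For threshold-linear flows without symmetry, stability questions can be undecidable [1].

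Several of our tools have earlier sources. Self-exciting units that fire one after another come from [18], and the encoding of affine functions by firing times comes from Maass [13]. Lemma 8 is a Łojasiewicz estimate of the kind used by Forti and Tesi [7]. Lemma 9 is a form of the non-Zeno property of piecewise affine systems [3,17]. The normalized energy in Lemma 10 is familiar from work on Thom's gradient conjecture [11].

Section 2 fixes the definitions. Section 3 states the theorems and describes the two constructions. Their verification and the proofs of the upper bounds occupy Section 4. Section 5 works through a small example, and Section 6 lists some open problems.

## 2 Preliminaries

A *net* $C$ of dimension $m$ consists of a symmetric rational weight matrix $W=(w_{pq})$ and a rational bias vector $b$. Its state $y\in[0,1]^m$ evolves by

$$y'=-y+\sigma(\xi),\qquad \xi=Wy+b, \tag{1}$$

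where $\sigma(x)=\min(1,\max(0,x))$ acts on each coordinate. We abbreviate $\sigma(\xi_p)$ to $\sigma_p$ and $\max(0,x)$ to $x^+$. Unit $p$ is *saturated at 0* if its excitation satisfies $\xi_p\le0$, *saturated at 1* if $\xi_p\ge1$, and *unsaturated* otherwise. The Liapunov function of the net is

$$E(y)=\tfrac12\,y^T(I-W)y-b^Ty. \tag{2}$$

The excitations obey the closed system

$$\xi'=-\xi+W\sigma(\xi)+b. \tag{3}$$

In (3) a saturated unit exerts an exactly constant influence on the others. Both of our constructions rest on this fact.

*Reflecting* a unit $p$ means replacing $y_p,\xi_p$ by $1-y_p,1-\xi_p$. The result is again a net, with $w_{pq}$ negated for all $q\ne p$.

Every trajectory has a limit $y(\infty)$; see Lemma 8. Its *convergence time* is the least $T\ge0$ such that $\|y(t)-y(\infty)\|_\infty\le1/4$ for all $t\ge T$. A *box* is a product of closed intervals with rational endpoints, where an interval may be a single point. For a box $X\subseteq[0,1]^m$, let $T(C,X)$ be the supremum of the convergence times over $y(0)\in X$. It can be infinite, for instance when $X$ contains an unstable equilibrium in its interior. Fix a binary encoding and define:

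- $B(M)$, the least nonnegative integer bounding all finite values $T(C,X)$ with $(C,X)$ encoded in at most $M$ bits;
- $B_0(M)$, the same quantity for $X=\{0^m\}$ only.

A *memory* is a state $y^*\in\{0,1\}^m$ at which $\xi_p>1$ whenever $y_p^*=1$, and $\xi_p<0$ whenever $y_p^*=0$. Near a memory, (1) reads $y'=y^*-y$. By compactness, $T(C,X)$ is finite if a memory attracts every state in $X$.

Let $\mathrm{Th}(\mathbb R_{\exp})$ be the first-order theory of $(\mathbb R,0,1,+,-,\cdot,<,\exp)$. We use two theorems of Macintyre and Wilkie [15]; see also [21].

**(MW1)** There is a recursive subset of $\mathrm{Th}(\mathbb R_{\exp})$ which, together with the true existential sentences, axiomatizes $\mathrm{Th}(\mathbb R_{\exp})$. Hence any oracle that enumerates the true existential sentences decides the whole theory.

**(MW2)** Schanuel's conjecture implies that $\mathrm{Th}(\mathbb R_{\exp})$ is decidable.

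The real form of the conjecture suffices. It states that $\mathbb Q(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})$ has transcendence degree at least $n$ whenever the reals $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$.

Since (1) has a computable Lipschitz constant, its flow over any finite time can be approximated effectively, uniformly in the initial state.

## 3 A Simulated Exponential Field

The main result is the following.

**Theorem 1** *These statements are equivalent.*

*(a) $B$ is bounded above by a computable function.*

*(b) There is a computable $f$ such that $T(C,[1/2,1]^m)\le f(M)$ for every $M$-bit net $C$ in which $1^m$ is a memory attracting all of $[1/2,1]^m$.*

*(c) It is decidable, for a given net with memory $1^m$, whether this memory attracts all of $[1/2,1]^m$.*

*(d) $\mathrm{Th}(\mathbb R_{\exp})$ is decidable.*

*Moreover, $B$ is computable from an oracle for $\mathrm{Th}(\mathbb R_{\exp})$, and this theory is computable from any integer-valued upper bound on $B$. Under Schanuel's conjecture, both $B$ and $B_0$ are computable.*

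**PROOF.** We describe here the net behind the implications leading to (d). The proof is completed in Section 4.

Consider a system $\Sigma$ of inequalities in $x\in[0,1]^k$,

$$g_i(x)=\alpha_i(x)+\varepsilon_i e^{x_{j(i)}}\le0,\qquad i=1,\dots,n, \tag{4}$$

where $\alpha_i$ is affine with rational coefficients and $\varepsilon_i\in\{-2,0,2\}$. Compute an integer $c\ge3(2+\max_{i,x}|g_i(x)|)$.

The *core* of the net contains a hub $h$, a tester $p_i$ for each inequality, and a ramp $q_i$ whenever $\varepsilon_i\neq0$. Its symmetric weights and its biases are given by the excitation equations

$$\begin{aligned}
\xi_h'&=-\xi_h-\sigma_h+c\textstyle\sum_i\sigma_{p_i},\\
\xi_{p_i}'&=-\xi_{p_i}+2\sigma_{p_i}+c\,\sigma_h+\varepsilon_i\sigma_{q_i},\\
\xi_{q_i}'&=-\xi_{q_i}+\sigma_{q_i}-1+\varepsilon_i\sigma_{p_i}.
\end{aligned}\tag{5}$$

A point $x$ is presented through the initial excitations

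$$\xi_h=1,\qquad \xi_{p_i}=\alpha_i(x)+\varepsilon_i(1+x_{j(i)})-c,\qquad \xi_{q_i}=x_{j(i)}. \tag{6}$$

Informally, the ramp runs down in time $x_{j(i)}$, and the tester integrates its output against the kernel $e^t$. The tester then approaches its threshold and crosses it exactly when its inequality fails. Through the hub, one such crossing makes all the testers fire.

To produce (6), add units $o_0,\dots,o_k$ whose biases are so negative that their excitations are negative on the whole cube. They contribute nothing to (5). Start the core units and $o_0$ in state $1/2$, and start $o_j$ in state $x_j/2$. For $j\ge1$, the weight between $o_j$ and a core unit is twice the coefficient of $x_j$ in (6).

The core weights and biases contribute

$$(cn-1)/2,\qquad 1+(c+\varepsilon_i)/2,\qquad(\varepsilon_i-1)/2$$

to the initial excitations of $h$, $p_i$ and $q_i$. The constant terms in (6) are $1$, $g_i(0)-c$ and $0$. We choose the weights of $o_0$ to supply the differences. These weights are positive for the ramps with $\varepsilon_i=-2$ and negative for all other core units.

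Finally, reflect $o_0,\dots,o_k$ and the ramps with $\varepsilon_i=-2$. Call the resulting net $C_\Sigma$. All its off-diagonal weights among the core units and $o_0$ are nonnegative. Lemma 5 will show that $1^m$ attracts all of $[1/2,1]^m$ precisely when $\Sigma$ has no solution.

This net checks numbers supplied by its initial state. A net started at zero must generate the numbers itself. An *exp-log constant* is an expression built from rationals by $+,-,\cdot,/,\exp,\ln$, in which all denominators are nonzero and all arguments of $\ln$ are positive.

**Theorem 2** *From an exp-log constant $x$ one can compute a net with a unit $a$ such that, from the zero initial state, $y_a(t)\to1$ if $x>0$, and $y_a(t)\equiv0$ otherwise. Consequently, a computable upper bound on $B_0$ would make the sign, and hence the equality, of exp-log constants decidable.*

**PROOF.** Again we give the construction now and verify it in Section 4.

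We may prescribe arbitrary rational initial excitations $\xi_p(0)$ in (3). Indeed, add a unit $o$ that a large bias keeps saturated at 1, replace the bias $b_p$ by $\xi_p(0)$, and put $w_{po}=b_p-\xi_p(0)$. From the zero state, the original units then follow the prescribed solution of (3).

Put $s=e^t$ and $z_p=s\,\xi_p$. System (3) becomes

$$\frac{dz_p}{ds}=b_p+\sum_q w_{pq}\sigma_q,\qquad \sigma_q=\sigma(z_q/s). \tag{7}$$

A *cascade* is a net with rational initial excitations, given together with a memory $\sigma^*$ and a rational $S\ge1$ such that $\sigma_p=\sigma_p^*$ for all $p$ and all $s\ge S$. The *signal* $\theta_p$ of a unit is defined by

$$\int_1^s\sigma_p\,ds=\sigma_p^*\,s-\theta_p\qquad(s\ge S). \tag{8}$$

For a unit rising from 0 to 1, this is its mean firing time on the scale $s$. The cascade *represents* a number $x$ if $x=r_0+\sum_pr_p\theta_p$ for given rationals $r_0,r_p$. The empty cascade represents the rationals. Every represented number can be approximated effectively by numerical integration.

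New numbers are produced by *modules*. A module is a small net with positive biases, considered for $s>0$ and started so that $z_p=b_ps-\ell_p$ for small $s$. We call $\ell_p>0$ the *load* of $p$. Its signals are defined as in (8), integrating from 0. By (7), multiplying all loads by $\lambda>0$ multiplies all transition points $s$ and all signals by $\lambda$. We use four modules, each with a parameter $x$.

| Module | Units | Nonzero weights | Biases | Loads |
|---|---|---|---|---|
| relay | $a$ | $w_{aa}=2$ | $d$ | $dx$ |
| reciprocal | $p,q,r$ | $w_{pp}=w_{qq}=1,\ w_{pr}=2,\ w_{qr}=-2$ | $1,1,11$ | $x,\ x,\ 11$ |
| exponential | $p,q$ | $w_{pq}=-1$ | $4,4$ | $4,\ 4+4x$ |
| logarithm | $p,q$ | $w_{pp}=w_{qq}=w_{pq}=2$ | $3,3$ | $3,\ 3+x$ |

The modules run one after another, and a waiting unit collects its load by integrating earlier outputs. Symmetry creates one difficulty: a strong connection to a later module could pull an earlier unit out of saturation. We therefore place a relay with a very small bias before each module. Such a relay reads its input through weak connections, and after firing it withstands connections of constant strength. Lemmas 6 and 7 make this precise.

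The obstruction in these two theorems disappears if a small set of initial states may be ignored.

**Theorem 3** *There is a computable function $f$ with the following property. For every $M$-bit net and every rational $\delta>0$, a uniformly random initial state in $[0,1]^m$ has convergence time at most $f(M,\delta)$ with probability at least $1-\delta$.*

## 4 Formal Verification

Lemmas 4 and 5 verify the first construction, and Lemmas 6 and 7 verify the second. Lemmas 8–10 show that every trajectory consists of boundedly many pieces of linear flows. The upper bounds are derived from this at the end of the section.

**Lemma 4** *An oracle for the solvability of systems (4) decides $\mathrm{Th}(\mathbb R_{\exp})$.*

**PROOF.** Every existential sentence is effectively equivalent to the real solvability of a system of equations of the forms

$$v=1,\qquad v=v_1+v_2,\qquad v=v_1v_2,\qquad v=e^{v_1}.$$

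Here inequalities are expressed with squares and inverses, and disjunctions with products. The system is solvable if and only if it is solvable with all unknowns in $[-R,R]$ for some integer $R\ge1$. By (MW1), it suffices to decide this for each $R$.

Replace $v=e^{v_1}$ by

$$v\,\bigl(e^{1/2}\bigr)^{2R}=\bigl(e^{(v_1+R)/(2R)}\bigr)^{2R},$$

and expand the powers into products of new unknowns. All exponents now lie in $[0,1]$, and all unknowns have a computable bound $R_1$.

Next replace $v=v_1v_2$ by

$$4R_1e^{\lambda_i}=v_i+5R_1\quad(i=1,2),\qquad 16R_1^2e^{\lambda_1+\lambda_2}=v+5R_1(v_1+v_2)+25R_1^2.$$

We have $0\le\lambda_i\le\ln(3/2)<1/2$, so these exponents also lie in $[0,1]$. Name each exponent by a new unknown, rescale the other unknowns to $[0,1]$, and write each equation as two inequalities. Multiplication by positive rationals gives the form (4). □

**Lemma 5** *The state $1^m$ is a memory of $C_\Sigma$. If $\Sigma$ is unsolvable, it attracts all of $[1/2,1]^m$. If $\Sigma$ is solvable, some trajectory starting in this box has $y_{p_1}(t)=e^{-t}/2$ for all $t$.*

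**PROOF.** First consider the net before the reflections, started as in (6). As long as all testers are saturated at 0, we have $\sigma_h=e^{-2t}$ and $\sigma_{q_i}=(x_{j(i)}-t)^+$. Since $\int_0^xe^\tau(x-\tau)\,d\tau=e^x-1-x$, equation (5) gives

$$e^t\xi_{p_i}(t)=g_i(x)-ce^{-t}-\varepsilon_i\int_t^\infty e^\tau(x_{j(i)}-\tau)^+\,d\tau. \tag{9}$$

The integral is at most $e-2<1$, and it vanishes for $t\ge1$. By the choice of $c$, the right side of (9) is negative for $t\le1$. If $x$ solves $\Sigma$, it is negative for all $t$, which proves the last assertion.

Suppose that $x$ violates an inequality. Then some tester acquires a positive excitation after time 1. The ramps with $\varepsilon_i=-2$ are saturated at 0 at time 1 and remain so. Hence, from then on, every tester satisfies

$$\xi_{p_i}'\ge-\xi_{p_i}+2\sigma_{p_i}+c\,\sigma_h.$$

The tester with positive excitation therefore saturates at 1 permanently. Then $\xi_h'\ge-\xi_h+c-1$, so the hub does the same, followed by all the testers.

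The excitations of $h$ and $p_i$ tend to $cn-1$ and to at least $c+2$, respectively. That of $q_i$ tends to $2$ if $\varepsilon_i=2$ and to $-3$ if $\varepsilon_i=-2$. The vertex with these excitations is a memory, whether or not $\Sigma$ is solvable, and the reflections turn it into $1^m$.

Now let $\Sigma$ be unsolvable and let $y(0)\in[1/2,1]^m$ be arbitrary. Let $\underline y(0)$ agree with $y(0)$ on $o_1,\dots,o_k$ and equal $1/2$ elsewhere. We have just shown that $\underline y(t)\to1^m$. The units $o_1,\dots,o_k$ evolve identically in both trajectories. For every other unit, the right side of (1) is nondecreasing in the states of the remaining such units. The Müller–Kamke theorem [20] says that Lipschitz systems with this property preserve the coordinatewise order. Thus $\underline y(t)\le y(t)\le1^m$, and $y(t)\to1^m$. □

**Lemma 6**

*1. For $x,d>0$, the relay is unsaturated exactly for $x<s<x(1+1/d)$, and $\theta_a=x(1+1/(2d))$.*

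*2. There is a constant $\gamma>0$ such that, for $1/2<x<9/10$, the reciprocal module satisfies $2\theta_r-\theta_q-x=\gamma/x$.*

*3. For $0<x<1/4$, the exponential module satisfies $2+2x-\theta_p/2=\sqrt{6e^x-4}$.*

*4. For $1<\rho<5/4$, put*

$$u=\frac{4-2\rho^3}{\rho^3+1/\rho},\qquad x=u\Bigl(1+\frac u3\Bigr).$$

*Then $0<u<1$, and the logarithm module satisfies $\theta_q-\theta_p=x\ln\rho+F(\rho)$, where $F$ is a fixed rational function over $\mathbb Q$.*

*In parts 2–4, all units are saturated at 0 for $s\le1/2$, and at the values of a memory for $s\ge3$.*

**PROOF.**

1. While the relay is unsaturated, $\xi_a'=\xi_a+d$, so $\sigma_a=d(s/x-1)$. This is linear in $s$, and the signal is the midpoint of the transition.

2. Units $p$ and $q$ leave saturation together at $t_1=\ln x\in(-0.7,-0.1)$. Their inputs to $r$ cancel until $r$ leaves saturation at $t=0$. Put $R(t)=\int_0^t\sigma_r\,dt$. While $p$ and $q$ are both unsaturated,

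$$\xi_p=t-t_1+2R,\qquad \xi_q=t-t_1-2R,\qquad \xi_r'=-\xi_r+11+8R.$$

The first two formulas keep $p$ and $q$ unsaturated until $t=0.1$. The third shows that $r$ saturates at 1 by then, along a trajectory independent of $x$. It stays saturated, and afterwards $R=t-t_*$ with a constant $t_*\in[0,0.1]$.

Now $p$ rises with slope 3 and saturates at 1 before $t=1$. Unit $q$ falls with slope $-1$ and reaches 0 at $t=2t_*-t_1<1$, that is, at $s_3=\gamma/x$ with $\gamma=e^{2t_*}$. The limiting excitations are $4,-1,13$. Since $z_q$ vanishes at both $x$ and $s_3$, integrating $dz_q/ds=1+\sigma_q-2\sigma_r$ yields

$$0=(s_3-x)-\theta_q-2(s_3-\theta_r),$$

which is the required identity.

3. Unit $p$ leaves saturation at $s=1$, with $\sigma_p=4(1-1/s)$. Hence $dz_q/ds=4/s$ and $z_q=4(\ln s-x)$. Unit $q$ therefore leaves saturation at $s_2=e^x$, when $\sigma_p$ equals $u=4(1-e^{-x})\in(0,1)$.

While both units are unsaturated,

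$$\xi_p-\xi_q=u,\qquad 4-\xi_p-\xi_q=(4-u)(s_2/s)^2.$$

So $p$ saturates at 1 at the point $s_3$ with $s_3^2=s_2^2(4-u)/(2+u)$. Then $3-\xi_q=(2+u)s_3/s$, and $q$ saturates at $s_4=(2+u)s_3/2$. Thus

$$s_4^2=\tfrac14(2+u)(4-u)s_2^2=6e^x-4<4.$$

Both limiting excitations are 3. Integrating $dz_q/ds=4-\sigma_p$ gives $s_4=z_q(s_4)=4s_4-(4+4x)-(s_4-\theta_p)$, which proves the identity.

4. We have $0<4-2\rho^3<2<\rho^3+1/\rho$, so $0<u<1$. By (7), $z_p-z_q=x$ at all times. Unit $p$ leaves saturation at $s=1$ with $\sigma_p=3(s-1)$. Unit $q$ follows when $s\sigma_p=x$, that is, at $s_2=1+u/3$, where $\sigma_p=u$.

While both units are unsaturated, both excitations increase, and

$$\xi_p-\xi_q=us_2/s,\qquad \xi_p+\xi_q+2=(u+2)(s/s_2)^3.$$

By the definition of $u$, the excitation $\xi_p$ reaches 1 at $s_3=\rho s_2$. Then $\xi_q+5=(6-u/\rho)s/s_3$, and $q$ saturates at $s_4=6s_3/(6-u/\rho)\le2$. Both limiting excitations are 7. Integrating over the three phases,

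$$\theta_q-\theta_p=\int(\sigma_p-\sigma_q)\,ds=\frac{u(s_2-1)}2+x\ln\rho+\frac{u(s_4-s_3)}{2\rho}.$$

The first and last terms are rational functions of $\rho$. □

**Lemma 7** *Let a cascade represent $x$.*

*1. If $x$ is a parameter allowed in part 2, 3 or 4 of Lemma 6, one can effectively extend the cascade to one that represents the signals of that module at $x$. The old signals do not change.*

*2. One can effectively extend the cascade to a net with a unit $a$ that eventually stays saturated at 1 if $x>0$, and is always saturated at 0 otherwise.*

**PROOF.** Choose a rational $0<\mu\le1$ such that every excitation at the memory $\sigma^*$ has distance more than $\mu$ from $[0,1]$. By (3), additional inputs of absolute value at most $\mu$, acting only for $s\ge S$, leave the old units saturated.

Add a relay $a_0$ with bias 1 and load $S$. It is unsaturated for $S<s<2S$, and its signal is rational.

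Let $\ell=r_0+\sum_pr_p\theta_p$ be any number represented by the old units, and let $d\ge0$ and $J\ge\sum_p|r_p|$ be rational. Add a unit $a$ with

$$w_{aa}=2,\qquad w_{ap}=r_p,\qquad w_{aa_0}=-J,\qquad b_a=d+J-\sum_pr_p\sigma_p^*.$$

While $a$ is saturated at 0, it disturbs no other unit. During that period $z_a$ agrees with the function $\bar z$ obtained by integrating

$$\frac{d\bar z}{ds}=d+J(1-\sigma_{a_0})+\sum_pr_p(\sigma_p-\sigma_p^*)$$

along the undisturbed trajectory. The right side is at least $d$: before $S$ we have $\sigma_{a_0}=0$, and after $S$ the sum vanishes. By (8), a rational choice of $z_a(1)$ therefore gives

$$\bar z(s)\le ds-\ell,\quad\text{with equality for }s\ge2S. \tag{10}$$

1. Choose a rational $x_0$ with $|x-x_0|\le1/96$, and put

$$s_a=4S\bigl(1-48(x-x_0)\bigr)\in[2S,6S],\qquad \ell=ds_a.$$

The coefficients $r_p$ of $\ell$ are proportional to $d$. Choose $d>0$ so small that $J=\sum_p|r_p|\le\mu$. By (10), unit $a$ behaves as a relay with parameter $s_a$, while $a_0$ and the old units remain saturated. By Lemma 6.1,

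$$\theta_a=\Theta\bigl(1-48(x-x_0)\bigr),\qquad \Theta=4S\bigl(1+1/(2d)\bigr)\in\mathbb Q,$$

and $a$ has saturated at 1 by $s=3\Theta$.

The loads of the module have the form $\ell_p(x)=\ell_p(x_0)+\kappa_p(x-x_0)$, with $\kappa_p\ge0$ and $\sum_p\kappa_p\le4$. Add the module, join each of its units $p$ to $a$ with weight $-\kappa_p/8$, and raise its bias from $b_p$ to $b_p+\kappa_p/8$. While all module units are saturated at 0,

$$dz_p/ds=b_p+(\kappa_p/8)(1-\sigma_a)\ge b_p.$$

The number $-\kappa_p\theta_a/8$ differs from $6\Theta\,\ell_p(x)$ by a rational. So a rational choice of $z_p(1)$ gives $z_p(s)\le b_ps-6\Theta\,\ell_p(x)$, with equality once $a$ has saturated. Since $\ell_p(x)/b_p\ge1/2$, no module unit leaves saturation before $s=3\Theta$.

From that point on, the module sends an input of at least $-1/2$ to $a$. As $2+d-1/2>1$, unit $a$ stays saturated. The module therefore runs exactly as in isolation, with loads $6\Theta\,\ell_p(x)$, and its signals are the required ones multiplied by the rational $6\Theta$. For $s\ge18\Theta$, all units are saturated at the values of a memory of the extended net.

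2. Take $d=0$, $\ell=-\epsilon x$ and $J=\epsilon J_0$. Here the rational $J_0$ exceeds both $2|x|$ and the sum of the absolute coefficients in the representation of $x$, and $\epsilon=\mu/J_0$. The function $\bar z$ is nondecreasing, with

$$\bar z(S)=\epsilon x-JS/2<0,\qquad \bar z(s)=\epsilon x\quad(s\ge2S).$$

If $x\le0$, unit $a$ never leaves saturation. If $x>0$, its excitation becomes positive at some $s>S$. The old units remain saturated, so $\xi_a'\ge-\xi_a+2\sigma_a$ from then on, and $a$ saturates at 1 permanently. □

**Completion of the proof of Theorem 2.** Call a number *available* if we can effectively extend the current cascade to represent it. Rational affine combinations of available numbers are available.

If $x\ne0$ is available, we can find a rational multiple of $x$ in $(1/2,9/10)$. Lemmas 6.2 and 7.1 then make $\iota(x)=\gamma/x$ available. The constant $\gamma$ cancels in the following case of Hua's identity:

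$$\iota\bigl(\iota(x)-\iota(x+1)\bigr)=x^2+x\qquad(x>0).$$

Integer shifts now give all squares, and squares give products. Since $\gamma=\iota(1)$ and $1/x=\iota(\gamma x)$, all field operations are available.

Lemma 6.3 gives $e^x$ for $0<x<1/4$. For general $x$, use $e^x=(e^{1/8+x/N}/e^{1/8})^N$ with an integer $N>8|x|$. Lemma 6.4 gives $\ln\rho$ for $1<\rho<5/4$. Every $x>0$ can be written as $\rho\,(11/10)^N$ with such a $\rho$ and an integer $N$, found from an approximation of $x$. Hence $\ln x$ is available too.

Thus every exp-log constant is available, and Lemma 7.2 supplies the required net. Let $M$ be its description length together with the zero state. At any time $t\ge B_0(M)$, either $y_a(t)=0$ or $y_a(t)\ge3/4$, and numerical integration distinguishes the two cases. Applying this to $x$ and $-x$ determines the sign. □

We now turn to arbitrary nets. Below, $|\cdot|$ is the Euclidean norm. Constants implicit in $O(\cdot)$ and in the phrase "boundedly many" may depend on the system, but not on the trajectory.

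**Lemma 8** *The curve $u(t)=\sigma(\xi(t))$, $t\ge0$, has bounded length. In particular, $u(t)$ and $y(t)$ converge to a common limit.*

**PROOF.** For almost all $t$, we have $u_p'=0$ at saturated units and, by (3), $u_p'=-\partial_pE(u)$ at unsaturated ones. Hence $dE(u)/dt=-|u'|^2$. Also, $|u'|$ is the norm of the gradient of $E$ restricted to the face of the cube that contains $u$ in its relative interior.

A quadratic function $G$ on an affine space either has its gradient bounded away from zero, or has a single critical value $v$ and satisfies $|\nabla G|^2\ge c_0|G-v|$ for some $c_0>0$. Let $\Lambda$ be the finite set of these critical values over the affine hulls of all faces, including the vertices. Since $E$ is bounded on the cube, $|u'|\ge c_1\operatorname{dist}(E(u),\Lambda)^{1/2}$ for some $c_1>0$. The curve does not move while $E(u)$ is constant. Therefore

$$\int_0^\infty|u'|\,dt\le\frac1{c_1}\int_{\min E}^{\max E}\frac{dv}{\operatorname{dist}(v,\Lambda)^{1/2}}<\infty.$$

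The assertion about $y$ follows from $y'=u-y$. □

**Lemma 9** *Fix a system $z'=Az+Hz_N^+$ in $\mathbb R^n$, where $N$ is a nonempty set of coordinates. For any solution, a time interval of length at most 1 can be cut into boundedly many pieces, on each of which some $z_p$ with $p\in N$ is everywhere nonnegative or everywhere nonpositive.*

**PROOF.** Put $L_k=(A^kz)_N$ and $V_k=(L_0,\dots,L_k)$. Then $L_k'=L_{k+1}+O(|L_0|)$, and so

$$V_k'=(0,\dots,0,L_{k+1})+O(|V_k|). \tag{11}$$

By the Cayley–Hamilton theorem, $V_{n-1}'=O(|V_{n-1}|)$. If $V_{n-1}$ has a zero, it vanishes identically and we are done. Otherwise its direction $V_{n-1}/|V_{n-1}|$ has bounded speed.

We prove the following claim by downward induction on $k$: for every $\epsilon>0$, there are boundedly many cuts such that on each open piece $V_k\ne0$ and the direction of $V_k$ varies by at most $\epsilon$. The number of cuts may depend on $\epsilon$. The claim holds for $k=n-1$.

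Take a piece for $V_{k+1}$ and a small $\epsilon$. The ratio $|V_k|/|V_{k+1}|$ varies by at most $\epsilon$ on it. If this ratio is at least $\epsilon$ throughout, then $V_k'=O(|V_k|/\epsilon)$, and $O(\epsilon^{-2})$ further cuts suffice.

Otherwise the ratio is at most $2\epsilon$ throughout. Then (11) gives $V_k'=|V_{k+1}|(\eta+O(\epsilon))$ for a fixed unit vector $\eta$. Write $V_k=\alpha\eta+V^\perp$ with $V^\perp\perp\eta$. The function $\alpha$ is strictly increasing, and $dV^\perp/d\alpha=O(\epsilon)$. Let $t_0$ minimize $|\alpha|$ on the closed piece. Since $|\alpha(t)-\alpha(t_0)|\le|\alpha(t)|$,

$$V_k(t)=\alpha(t)\eta+V^\perp(t_0)+O(\epsilon|\alpha(t)|).$$

So for $t\ne t_0$ the vector $V_k(t)$ is nonzero, and its direction is within $O(\epsilon)$ of that of a point moving monotonically along a straight line. A cut at $t_0$ and $O(1/\epsilon)$ further cuts make the direction vary by $O(\epsilon)$ on each piece. As $\epsilon$ is arbitrary, the claim follows.

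Apply the claim to $V_0=z_N$ with $\epsilon<1/\sqrt n$. A coordinate that has the largest absolute value at one instant of a piece keeps its sign on that piece. □

Call a unit *steady* on a time interval if its excitation stays within one of the zones $(-\infty,0]$, $[0,1]$, $[1,\infty)$.

**Lemma 10** *For every net there is an integer $k$ such that, for every trajectory, $[0,\infty)$ is a union of at most $k$ intervals on each of which all units are steady.*

**PROOF.** Consider an interval on which the set $N$ of non-steady units is nonempty. It suffices to cut it into boundedly many pieces, on each of which some unit of $N$ is steady, and to repeat this at most $m$ times.

*Reduction to a homogeneous system.* By Lemma 8, we may cut the interval into boundedly many pieces on which $u=\sigma(\xi)$ varies by at most a small constant $\epsilon<1$. Take a piece on which no unit of $N$ is steady. Each $u_p$ with $p\in N$ attains exactly one of the values 0 and 1 there. After reflections, we may assume $u_p=\xi_p^+\le\epsilon$.

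Let $L$ consist of the steady units in the zone $[0,1]$. Absorb the constant outputs of the other steady units into the biases, and restrict $W$ and $u$ to $L\cup N$. Then

$$\xi'=-\xi+W\varphi(\xi)+\beta,\qquad u=\varphi(\xi)=(\xi_L,\xi_N^+). \tag{12}$$

Only finitely many systems (12) can arise from the given net. After a constant coordinate is adjoined, Lemma 9 deals with every piece of length at most 1. We therefore consider only longer pieces.

If $(Wu+\beta)_p$ has no zero on the piece for some $p\in N$, then $e^t\xi_p$ is monotone, and one cut makes $p$ steady. Otherwise $(Wu+\beta)_N=O(\epsilon)$. Moreover, $u_L'=(Wu-u+\beta)_L$ varies by $O(\epsilon)$, and its integral over a unit interval has norm at most $\epsilon$. Hence $u_L'=O(\epsilon)$. Thus $a=u_L(t)$ satisfies the linear equations

$$(W_{LL}-I)a+\beta_L=0,\qquad W_{NL}a+\beta_N=0$$

up to an error $O(\epsilon)$. The residual of an inconsistent linear system has a positive lower bound. So, for $\epsilon$ small enough, these equations have an exact solution $a$. Then $z=e^t(\xi_L-a,\xi_N)$ satisfies

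$$z'=W\varphi(z). \tag{13}$$

Let $U$ be the span of the eigenvectors of $W_{LL}$ that lie in $\ker W_{NL}$. The subspace $U\times\{0\}$ is invariant under the symmetric matrix $W$, so the orthogonal projection onto it commutes with $W$. Subtracting this projection of $z$ preserves both (13) and $z_N$. We may therefore assume $z_L\perp U$.

*Motion of the direction.* If $\varphi(z)$ vanishes at some instant, then $z$ is constant and we are done. Otherwise put $\omega=\varphi(z)/|\varphi(z)|$ and $R=\omega^TW\omega$. Let $D$ be the coordinate projection onto $L\cup\{p\in N:z_p>0\}$. For almost all $t$,

$$\omega'=(DWD-R)\,\omega,\qquad R'=2|\omega'|^2.$$

Consider the finite set of eigenvalues of all the matrices $DWD$. The value $R$ lies between its least and greatest elements. If $\lambda<\nu$ are consecutive elements, then $(DWD-\lambda)(DWD-\nu)$ is positive semidefinite, whence

$$|\omega'|^2\ge(R-\lambda)(\nu-R).$$

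While $R$ increases through $(\lambda,\nu)$, the vector $\omega$ thus travels a distance of at most

$$\int_\lambda^\nu\frac{dR}{2\sqrt{(R-\lambda)(\nu-R)}}=\frac\pi2.$$

It does not move while $R$ is constant. Hence $\omega$ has bounded length, and we may cut again so that it varies by at most a small constant $\delta$ on each piece. Lemma 9 deals with the pieces of length at most 1.

On a longer piece, we are done if some $p\in N$ has $z_p>0$ throughout. We are also done after one cut if some $(W\omega)_p$ with $p\in N$ has no zero, since $z_p$ is then monotone. In the remaining case, $\omega_N=O(\delta)$ and $(W\omega)_N=O(\delta)$. The derivative $\omega_L'=(W\omega)_L-R\omega_L$ varies by $O(\delta)$, and so is $O(\delta)$ as before. Consequently

$$|\omega_L|=1-O(\delta),\qquad \omega_L\perp U,\qquad W_{LL}\omega_L-R\omega_L=O(\delta),\qquad W_{NL}\omega_L=O(\delta).$$

If this were possible for arbitrarily small $\delta$, compactness would give a unit eigenvector of $W_{LL}$ in $\ker W_{NL}$ that is orthogonal to $U$. This contradicts the definition of $U$. The remaining case is therefore excluded once $\delta$ is small enough. □

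**Completion of the proof of Theorem 1.** Clearly (a) implies (b).

Suppose that we have a bound $f$ as in (b), which we may take to be integer-valued. Given $\Sigma$, construct $C_\Sigma$ and approximate the minimum of $y_{p_1}(f(M))$ over $y(0)\in[1/2,1]^m$. By Lemma 5, this minimum is at least $3/4$ if $\Sigma$ is unsolvable and at most $1/2$ otherwise. We can thus decide solvability, and Lemma 4 gives (d). The argument uses the bound only as an oracle. Lemmas 4 and 5 also show directly that (c) implies (d).

Conversely, suppose that we have an oracle for $\mathrm{Th}(\mathbb R_{\exp})$. Each choice of zones for the units defines a closed rational polyhedron $P\subseteq\mathbb R^m$. On $P$, system (1) is affine with matrix $DW-I$, where $D$ is a coordinate projection. The matrix $DW$ has the same eigenvalues as the symmetric matrix $DWD$, so they are real algebraic numbers. The entries of the affine flow $F_t^P$ are therefore finite sums of terms $\alpha t^je^{\lambda t}$ with computable real algebraic $\alpha$ and $\lambda$. Hence we can write down a formula that defines $F_t^P$ in $\mathbb R_{\exp}$.

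For each $k$, form a formula $\Phi_k(y_0,t,y)$ saying that $y$ is reached from $y_0$ in total time $t$ by at most $k$ arcs of these flows, each arc staying in its polyhedron. By uniqueness of solutions, $\Phi_k$ implies that $y$ is the true state at time $t$. By Lemma 10, the sentence

$$\forall y_0\in[0,1]^m\ \ \forall t\ge0\ \ \exists y\ \ \Phi_k(y_0,t,y)$$

holds for some $k$. The oracle finds such a $k$, and then $\Phi_k$ defines the entire flow.

The statements "$T(C,X)$ is finite", "$T(C,X)\le n$" and "$1^m$ attracts $X$" are now first-order sentences. This proves (c) from (d). Since only finitely many pairs $(C,X)$ have at most $M$ bits, it also allows us to compute $B(M)$ and $B_0(M)$, which gives (a). The final assertion follows from (MW2). □

**Proof of Theorem 3.** Fix a net. Call a box $Q$ *certified* if, for some nonempty polyhedron $P$ as above, every vertex $y$ of $Q$ satisfies the following for all $t\ge0$:

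- the nonconstant inequalities defining $P$ hold strictly at $F_t^P(y)$;
- $\|F_t^P(y)-y\|_\infty<1/8$.

As $F_t^P$ is affine, these conditions then hold on all of $Q$. So a trajectory that lies in a certified box at time $n$ has convergence time at most $n$.

The certified boxes can be enumerated. Each condition says that finitely many exponential polynomials with real algebraic coefficients and exponents are positive on $[0,\infty)$. If such a function is positive, exact arithmetic identifies its positive leading term and a time after which that term dominates. Positivity on the remaining compact interval can be verified numerically.

We claim that almost every trajectory lies in the interior of a certified box at some integer time. The set $K_P$ of points whose $F^P$-trajectory remains in $P$ is convex, so its boundary has measure zero. For each fixed time, the flow of (1) on $\mathbb R^m$ is bi-Lipschitz. Thus almost every trajectory avoids all these boundaries at all integer times.

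By Lemma 10, such a trajectory has $y(n)\in\operatorname{int}K_P$ for some $P$ and all large $n$. Choose $n$ so large that $\|y(t)-y(n)\|_\infty<1/16$ for $t\ge n$. Solutions of (1) are bounded for $t\ge0$, and $K_P$ has nonempty interior. Hence the linear part of $F_t^P$ is bounded uniformly in $t\ge0$. A sufficiently small box around $y(n)$ therefore lies in $\operatorname{int}K_P$ and satisfies the second condition. It satisfies the first because $F_t^P$ is an open map. This proves the claim.

By numerical integration, enumerate boxes of initial states that are mapped into the interior of a certified box at some integer time. They cover almost all of the cube. Stop when their union has volume greater than $1-\delta$, and record the largest time used. The maximum over all nets of at most $M$ bits is the required $f(M,\delta)$. □

## 5 An Example

Take one unknown $x\in[0,1]$, the rational $r=2721/1001$, and the system

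$$1-x\le0,\qquad 2e^x-2r\le0.$$

We may choose $c=17$. The net $C_\Sigma$ has six units: the hub, two testers, one ramp, $o_0$ and $o_1$. Since $r<e$, the system is unsolvable, and $1^6$ attracts all of $[1/2,1]^6$.

For the initial state encoding $x=1$, formula (9) shows that no tester leaves saturation before time

$$\ln\frac{17}{2(e-r)}\approx18.16.$$

The transient thus measures how closely $r$ approximates $e$. For this family, classical irrationality estimates for $e$ bound the delay in terms of the length of $r$. With a few more unknowns, the same construction measures the distance from a rational to $e^e$, a number that is not known to be irrational.

## 6 Conclusions and Open Problems

For saturated-linear symmetric nets with rational weights, a computable bound on the finite worst-case convergence times over boxes exists exactly when the real exponential field has a decidable theory. The upper bound problem for these nets is therefore a problem of transcendental number theory. Schanuel's conjecture supplies a computable bound, and no conjecture is needed if a set of initial states of small measure is excluded.

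Theorem 2 also bears on the request in [18] for continuous-time computation that avoids discretizing oscillations. In its nets each unit leaves saturation at most once, and yet arithmetic, exponentials and logarithms are evaluated without error.

Two questions remain. First, does a computable bound on $B_0$ alone imply the decidability of $\mathrm{Th}(\mathbb R_{\exp})$? Our reduction uses the box of initial states to supply solutions of simultaneous equations, and we do not see how a single trajectory could replace it. Second, does an analogue of Theorem 1 hold for the logistic activation function? Both of our constructions depend on exact saturation, so that case would require another method.

## References

[1] B. Baeumer, C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766, 2026.

[2] O. Bournez, M. L. Campagnolo, A survey on continuous time computations, in: *New Computational Paradigms*, Springer, 2008; arXiv:0907.3117.

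[3] M. K. Camlibel, J.-S. Pang, J. Shen, Conewise linear systems: non-Zenoness and observability, *SIAM J. Control Optim.* 45 (2006).

[4] V. Chonev, J. Ouaknine, J. Worrell, On the Skolem problem for continuous linear dynamical systems, *Proc. ICALP*, 2016; arXiv:1506.00695.

[5] M. A. Cohen, S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, *IEEE Trans. Systems Man Cybernet.* 13 (1983).

[6] P. Floréen, P. Orponen, Attraction radii in binary Hopfield nets are hard to compute, *Neural Comput.* 5 (1993).

[7] M. Forti, A. Tesi, The Łojasiewicz exponent at an equilibrium point of a standard CNN is 1/2, *Internat. J. Bifur. Chaos* 16 (2006).

[8] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984).

[9] J. J. Hopfield, D. W. Tank, "Neural" computation of decisions in optimization problems, *Biol. Cybernet.* 52 (1985).

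[10] O. Isac, Y. Zohar, C. Barrett, G. Katz, DNN verification, reachability, and the exponential function problem, *Proc. CONCUR*, 2023.

[11] K. Kurdyka, T. Mostowski, A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* 152 (2000).

[12] G. Lafferriere, G. J. Pappas, S. Sastry, O-minimal hybrid systems, *Math. Control Signals Systems* 13 (2000).

[13] W. Maass, Fast sigmoidal networks via spiking neurons, *Neural Comput.* 9 (1997).

[14] A. Macintyre, E. D. Sontag, Finiteness results for sigmoidal "neural" networks, *Proc. STOC*, 1993.

[15] A. Macintyre, A. J. Wilkie, On the decidability of the real exponential field, in: *Kreiseliana*, A K Peters, 1996.

[16] D. Richardson, How to recognize zero, *J. Symbolic Comput.* 24 (1997).

[17] J. Shen, Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems, *SIAM J. Optim.* 24 (2014).

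[18] J. Šíma, P. Orponen, Exponential transients in continuous-time Liapunov systems, *Theoret. Comput. Sci.* 306 (2003).

[19] J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Comput.* 15 (2003).

[20] W. Walter, *Differential and Integral Inequalities*, Springer, 1970.

[21] A. J. Wilkie, Schanuel's conjecture and the decidability of the real exponential field, in: *Algebraic Model Theory*, Kluwer, 1997.
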